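# How Much Does Overlap Isomorphism Forget?

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlap isomorphism, introduced by Wijesinghe and Wang, lies strictly between subtree isomorphism and subgraph isomorphism of neighborhoods. We ask where in between it lies, and answer by counting the graphs that it confuses. Locally it lies exactly halfway: the largest overlap class of degree $d$ contains $2^{d^2/4+O(d\log d)}$ different neighborhoods. For whole graphs, optimal message-passing networks at the subtree, overlap and subgraph levels lose, in the worst case, asymptotically all, two thirds and one half of the $\binom n2$ adjacency bits. One layer attains these fractions, and no depth improves them. The main step is a construction of $2^{n^2/3-o(n^2)}$ non-isomorphic graphs that remain indistinguishable when every edge is labeled by the full isomorphism type of its overlap subgraph.

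## 1 Introduction

Message-passing Graph Neural Networks (GNNs) are bounded in expressive power by the Weisfeiler-Lehman test, 1-WL (Xu et al., 2019; Morris et al., 2019). Wijesinghe & Wang (2022) pass this bound by giving each edge a coefficient computed from its *overlap subgraph*, the intersection of the closed neighborhoods of its ends. Their model, GraphSNN, rests on a hierarchy of three local isomorphisms, which they separate by small examples.

Such examples do not show how far apart the levels are. The intermediate level might recover almost everything that 1-WL misses, or almost nothing. This leads to our question: *how many different graphs can look the same through their overlap subgraphs, and does depth reduce that number?* Its logarithm is the number of further bits needed, in the worst case, to identify a graph from its representation.

Our answer rests on three observations. (i) Placing an unlabeled subgraph on a labeled vertex set costs only $O(n\log n)$ bits. A few overlap subgraphs therefore account for everything except a nearly $K_4$-free remainder. (ii) In a $K_4$-free graph, an overlap subgraph records only the number of triangles on its edge. (iii) These numbers can still break symmetry, and later layers can exploit the smallest irregularity. A lower bound for all depths must make them perfectly regular while keeping almost all the entropy.

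**Contributions.**

- We determine the logarithm of the largest overlap class up to $O(d\log d)$. We also show that its higher-order analogues are governed by the Turán densities (Section 2, Theorems 1–2).
- We determine the optimal worst-case information loss at all three levels of the hierarchy, at every depth (Section 3, Theorem 3).
- We construct a family of graphs, of asymptotically optimal entropy, on which GraphSNN and every other network with overlap coefficients is constant (Section 4, Theorem 4).

**Related work.** Later local hierarchies and architectures, including those of Wang et al. (2023) and Xu et al. (2024), are compared through inclusions and separating examples. Bamberger (2022) builds super-exponentially large 1-WL classes from graph covers. Loukas (2020) bounds the communication that a GNN needs to identify graphs, whereas our bounds allow unlimited communication. Counting regular graphs settles the subtree level, which is folklore. Regular bipartite graphs give the lower bound $2^{n^2/4-o(n^2)}$ at the other two levels. We know of no better earlier lower bound for overlap networks, and of no nontrivial upper bound.

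The closest counting question is that of Stein Ioushua & Shayevitz (2022), who count graphs with approximately prescribed histograms of a fixed small subgraph. Our data are exact and have unbounded size. Shotgun assembly (Mossel & Ross, 2019; Huang & Tikhomirov, 2021; Johnston et al., 2022) asks when the neighborhoods of a *random* graph determine it. Theorem 1 solves a worst-case counting counterpart at radius one. Sheffield & Xi (2025) and DeLeo (2024) study the existence of graphs with uniform triangle counts and uniform overlap subgraphs, respectively.

Our upper bounds follow the enumeration and stability approach of Erdős, Kleitman & Rothschild (1976). The construction borrows the idea of a reserved correcting structure from the absorbing method (Rödl, Ruciński & Szemerédi, 2006). It also uses randomized Hadamard transforms (Ailon & Chazelle, 2009).

## 2 The Size of an Overlap Class

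Graphs are finite and simple, all input features are equal, and logarithms have base 2. The neighborhood subgraph $S_v$ is induced by $N(v)\cup\{v\}$. The overlap subgraph of an edge $vu$ is $S_{vu}=S_v\cap S_u$.

**Definition 1** (Wijesinghe & Wang, 2022). $S_i$ and $S_j$ are *subtree-isomorphic* if $i$ and $j$ have the same degree. They are *overlap-isomorphic* if some bijection $g:N(i)\to N(j)$ satisfies $S_{iv}\cong S_{jg(v)}$ for all $v$. They are *subgraph-isomorphic* if they are isomorphic as rooted graphs.

A subtree class of degree $d$ contains $2^{d^2/2-O(d\log d)}$ subgraph classes. Overlap isomorphism halves this exponent.

**Theorem 1.** *The maximum number of subgraph-isomorphism classes within one overlap-isomorphism class of degree $d$ is $2^{d^2/4+O(d\log d)}$.*

**Definition 2.** The *link* of a clique is the subgraph induced by its common neighbors. The *$k$-profile* of a graph is the multiset of isomorphism types of the links of its $k$-cliques.

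The graph $S_{vu}$ consists of the link of $\{v,u\}$ and two dominating vertices. Hence the 2-profile is equivalent to the multiset of all overlap subgraphs. Likewise, $S_i$ and $S_j$ are overlap-isomorphic exactly when the links of $i$ and $j$ have the same 1-profile.

**Theorem 2.** *For fixed $k\ge1$, the maximum number of non-isomorphic $n$-vertex graphs with the same $k$-profile is $2^{(\frac{k}{k+1}+o(1))\binom n2}$.*

All proofs are in Appendix B.

## 3 The Ambiguity of Message Passing

A *network* assigns a coefficient $A_{vu}$ to each ordered adjacent pair and computes

$$h_v^{(t+1)}=\Phi_t\Big(h_v^{(t)},\{\!\{(A_{vu},h_u^{(t)}):u\in N(v)\}\!\}\Big).$$

Its output is a function of the multiset of vertex histories $(h_v^{(t)})_t$. The functions, state spaces and depth are arbitrary and may depend on $n$.

**Definition 3.** A network is at the *subtree level* if $A_{vu}$ is constant. It is at the *overlap level* if $A_{vu}$ is a function of the isomorphism type of $S_{vu}$. It is at the *subgraph level* if $A_{vu}$ is a function of the type of $S_v$ with $v$ and $u$ marked. The *ambiguity* of a network is the largest number of non-isomorphic $n$-vertex graphs on which it has the same output.

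GraphSNN is at the overlap level, since its normalization of coefficients can be performed by $\Phi_t$. The same level covers message passing with counts of cliques of any size at vertices and edges.

**Theorem 3.** *The least possible ambiguity of a network is $2^{(\alpha+o(1))\binom n2}$, where $\alpha$ is as follows.*

| Level | subtree | overlap | subgraph |
|---|---|---|---|
| $\alpha$ | $1$ | $2/3$ | $1/2$ |

*At each level, one layer attains the upper bound, and a single family of graphs witnesses the lower bound for all networks.*

Both separations in the hierarchy are therefore very large. Split each witnessing family using an optimal network of the next level, and keep one graph from each part. This gives $2^{n^2/6-o(n^2)}$ graphs that 1-WL confuses and one overlap layer separates pairwise. It also gives $2^{n^2/12-o(n^2)}$ graphs that all overlap networks confuse and one subgraph layer separates pairwise.

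## 4 Graphs That Depth Cannot Separate

Write $c(u,v)=|N(u)\cap N(v)|$ for the *codegree*. Call a vertex partition *equitable* if, for all classes $X,Y$ and all $j$, every $x\in X$ has the same number of neighbors $y\in Y$ with $c(x,y)=j$. These numbers and the class sizes are the *parameters* of the partition.

We start from a random tripartite graph with a sparse reservoir of edges. We choose new codegrees for the reservoir that compensate for all fluctuations elsewhere. We then realize them by adding $o(n)$ vertices, whose own edges must also be perfectly regular.

**Construction design.** Let $n$ be large, and let $\tilde O$ hide powers of $\log n$. Choose powers of two

$$p\in[n^{0.01},2n^{0.01}),\qquad s=m\in[\log n,2\log n),\qquad D_0\in\Big(\tfrac{n}{2p\log n},\tfrac{n}{p\log n}\Big].$$

Let $D$ be the largest multiple of $D_0$ with $3pD\le n-n/\log n$. Then $3pD=(1-o(1))n$, $D=\Theta(n^{0.99})$ and $D/D_0\le\log n$. Put $R=\lceil\sqrt n\log^2n\rceil$. Divide $[p]$ into $m$ *groups* of even size $q=p/m$.

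The base graph has vertex set $V=V_0\cup V_1\cup V_2$, with indices modulo 3. Each $V_i$ is independent and consists of *boxes* $V_i^{x,y}$ of size $D/p$, for $x,y\in[p]$. Each box is divided into an even number of *cells* of size $s$. Define the forward and backward *packets*, each of size $D$, by

$$P_i^y=\bigcup_xV_i^{x,y},\qquad Q_i^x=\bigcup_yV_i^{x,y}.$$

Between $P_i^y$ and $Q_{i+1}^x$, place edges as follows.

1. If $x=y$, place all edges. This pair of packets is a *biclique*, and its edges are *reservoir edges*.
2. If $x\ne y$ lie in the same group, place no edges.
3. Otherwise, join each pair of cells by an independent, uniformly random $(s/2)$-regular bipartite graph. These are *random edges*.

Take $u,v$ in different parts. The rules joining them to a box of the third part depend on different coordinates of that box. So each combination of rules occurs for a number of boxes independent of $u,v$, and $c(u,v)$ has the same law for all such pairs. It is independent of whether $uv$ is an edge. Its mean is the integer $\mu=(D/p)(1+(p-q)/2)^2$. Put $\bar c=c-\mu$.

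For $v\in V_i$, let $H_v^\pm(j)$ count the random edges from $v$ to $V_{i\pm1}$ with $\bar c=j$. Its expectation $\eta(j)$ depends on neither $v$ nor the sign. Let $T$ be the number of triangles.

**Regularity analysis.** The three lemmas below carry out the three stages.

**Lemma 1.** *We have $\eta(j)=\eta(-j)$. With probability at least $n^{-4}$, all of the following hold:*

- *$|\bar c|\le R$ on every edge;*
- *$H_v^\pm(j)=\eta(j)+\tilde O(n^{1/4})$ for all $v,j$;*
- *$T=\mathbb ET$.*

Call such a base graph *admissible*. We view a function on the edges of a biclique as a $D\times D$ matrix. Its *margins* are its row and column sums.

**Lemma 2.** *In an admissible graph, label the random edges by $\bar c$. The reservoir edges can be given integer labels $\lambda\in[-R,R]$ such that:*

*(a) all vertices see the same multiset of labels;*

*(b) on each biclique, $\lambda$ has total zero, and its margins are even and of size $\tilde O(n^{1.3})$.*

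A set $Z$ of new vertices is *uniform* if the following hold. Its neighbors lie in $V\cup Z$. Each of $|N(v)\cap Z|$, $|N(z)\cap V|$ and $|N(z)\cap Z|$ is constant over $v\in V$ and $z\in Z$. The codegree is constant on $V$–$Z$ edges, and constant on $Z$–$Z$ edges.

**Lemma 3.** *Suppose each biclique carries an integer matrix $M$ with entries $O(R)$, total zero, and even margins of size $\tilde O(n^{1.3})$. One can add disjoint uniform sets with $\tilde O(n^{0.995})$ vertices in total, keeping the graph $K_4$-free, with the following effect. For some integer $\kappa$, the codegree of each random edge increases by $\kappa$, and that of each reservoir edge $e$ increases by $\kappa+M(e)$.*

**Theorem 4.** *There are $2^{n^2/3-o(n^2)}$ non-isomorphic $K_4$-free graphs on $n$ vertices that have equitable partitions with identical parameters. Every overlap-level network is constant on this family.*

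## 5 Conclusions

In the worst case, overlap subgraphs forget half of a neighborhood and two thirds of a graph. Further message passing changes the latter loss only in lower-order terms.

Two questions remain open. Our upper bound uses full isomorphism types, so for the particular scalar coefficient of GraphSNN we prove only $\alpha\ge2/3$. Also, as in GraphSNN, our coefficients are computed once. If overlap subgraphs are instead recolored by the hidden states at every layer, our arguments give only $1/2\le\alpha\le2/3$.

# Appendix

## A. Tools

Besides the Hoeffding and Bernstein inequalities, we use the following known results.

**(F1)** There are $2^{(\frac k{k+1}+o(1))\binom n2}$ graphs on $[n]$ without $K_{k+2}$ (Erdős, Kleitman & Rothschild, 1976).

**(F2)** A graph with $o(n^{k+2})$ copies of $K_{k+2}$ can be made $K_{k+2}$-free by deleting $o(n^2)$ edges (the removal lemma; Erdős, Frankl & Rödl, 1986).

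**(F3)** For each $\delta>0$ there is $c>0$ such that, for large $n$, all but $2^{(1/4-c)n^2}$ triangle-free graphs on $[n]$ have a bipartition with at most $\delta n^2$ edges inside its parts.

To see this, recall that every triangle-free graph lies in one of $2^{o(n^2)}$ containers, each with $o(n^3)$ triangles (Balogh et al., 2015; Saxton & Thomason, 2015). By (F2) and Erdős–Simonovits stability, each container has such a bipartition or has at most $(1/4-2c)n^2$ edges.

**(F4)** Suppose each element of a finite set lies in at least $r$ of the subsets $E_1,\dots,E_n$. A family of subsets with at most $b$ distinct traces on each $E_i$ has at most $b^{n/r}$ members (Shearer's lemma; Chung et al., 1986).

**(F5)** A sum of $N$ independent variables, each with largest atom bounded away from 1, has largest atom $O(N^{-1/2})$ (Kolmogorov–Rogozin).

Call a vector *balanced* if its entries sum to zero, and *ternary* if they lie in $\{0,\pm1\}$. A *half vector* is a 0/1 vector with exactly half its entries equal to 1. We write $J$ for the all-ones matrix. We need four elementary facts.

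**(E1)** A balanced real vector can be rounded to a balanced integer vector, with error less than 1 in each coordinate. The fractional parts sum to an integer, so round up that many non-integer coordinates and round down the rest.

**(E2)** A balanced integer vector with entries in $[-L,L]$ is a sum of $L$ balanced ternary vectors. Deal its positive units cyclically to the $L$ summands, coordinate by coordinate. Then do the same with its negative units, starting again from the first summand.

**(E3)** A balanced ternary vector of even length is a difference of two half vectors. Add the same half of its zero coordinates to both its positive and its negative support.

**(E4)** For even $s$, at least $2^{s^2}s^{-4s}$ binary $s\times s$ matrices have all margins $s/2$. Indeed, some class of at least $2^{s^2/4}s^{-s}$ binary matrices of order $s/2$ has common margins. Any four members give such a matrix,
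$$\begin{pmatrix}X_1&J-X_2\\J-X_3&X_4\end{pmatrix}.$$

## B. Proofs for Lemmas and Theorems

The upper bounds use the following decomposition. Its estimates are uniform over profiles.

**Lemma 4.** *Fix $k$, and let $\mathcal F$ be the graphs on $[n]$ with a given $k$-profile. Each $G\in\mathcal F$ has an edge partition $G_1\cup G_2$ such that:*

*(a) $G_1$ takes only $2^{o(n^2)}$ values as $G$ ranges over $\mathcal F$;*

*(b) $G_2$ is $K_{k+2}$-free;*

*(c) the link in $G$ of each $k$-clique contains fewer than $n^{3/2}$ edges of $G_2$.*

*Proof.* While the link of some $k$-clique contains at least $n^{3/2}$ unmarked edges, mark all its edges. There are at most $\sqrt n$ steps. Each chosen link is specified by one of at most $n^k$ types and an injection into $[n]$. So the marked graph has $2^{O(n^{3/2}\log n)}$ possibilities.

The unmarked graph has at most $n^{k+3/2}$ copies of $K_{k+2}$. By (F2), marking $o(n^2)$ further edges destroys them all, and such an edge set has $2^{o(n^2)}$ possibilities. Let $G_1$ consist of the marked edges. □

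### Proof for Theorem 1

Write $n=d$. We must count non-isomorphic $n$-vertex graphs with a common 1-profile.

For the lower bound, there are $2^{\lfloor n^2/4\rfloor}$ bipartite graphs with a fixed, nearly equal bipartition. Their 1-profiles are determined by their degree sequences, of which there are at most $n^n$. Dividing by $n^n\,n!$ gives the bound.

For the upper bound, let $\mathcal F$ be the graphs on $[n]$ with a given 1-profile. Call a set *negligible* if its size is at most $2^{(1/4-c)n^2}$ for a constant $c>0$.

Let $0<\gamma\le10^{-4}$. A cut $(A,B)$ with cross graph $X$ is *$\gamma$-good* if $|A|,|B|\ge0.49n$ and $X$ has density at least $1/3$ between any $A'\subseteq A$ and $B'\subseteq B$ of sizes at least $\gamma n$. By Hoeffding's inequality and a union bound, the triples $(A,B,X)$ that are not $\gamma$-good form a negligible set. Counting the choices of inside edges then gives:

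(∗) There is $\delta(\gamma)>0$ such that only negligibly many graphs have a cut that is not $\gamma$-good and has at most $\delta(\gamma)n^2$ inside edges.

Call a pair on one side *light* if it has fewer than $\gamma n/3$ common neighbors in $X$. In a $\gamma$-good cut, a vertex of cross-degree at least $\gamma n$ lies in fewer than $\gamma n$ light pairs. Otherwise its partners and its cross-neighbors would violate the density condition. Similarly, fewer than $\gamma n$ vertices on each side have cross-degree below $\gamma n$. So there are at most $3\gamma n^2$ light pairs.

*Step 1: reduction to a good maximum cut.* Fix $\gamma=10^{-4}$, and fix $0<\varepsilon\le\gamma$ with $4\varepsilon\le\delta(\gamma)$. By Lemma 4(a,b), (F3) and (∗), for all but negligibly many $G\in\mathcal F$ the graph $G_2$ has an $\varepsilon$-good cut.

Suppose an inside edge $aa'$ of $G$ is not light with respect to $G_2$ and $\varepsilon$. It supplies at least $\varepsilon n/3$ cross edges $a'b$ of $G_2$ in the link of $a$. By Lemma 4(c), each $a$ lies in at most $3\sqrt n/\varepsilon$ such edges $aa'$. Hence $G$ has at most $4\varepsilon n^2$ inside edges in this cut, and so also in a maximum cut.

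By (∗), after discarding another negligible set, each $G$ has a $\gamma$-good maximum cut $(A,B)$. From now on, $X$ and lightness refer to this cut of $G$ and to $\gamma$.

*Step 2: cross edges and light edges.* Every vertex meets fewer than $\gamma n$ light edges of $G$. We showed this for cross-degree at least $\gamma n$, and otherwise it follows from maximality of the cut.

Take a maximal matching of light edges, and let $t$ be its size. There are at most $n^{2t}$ choices for it. Its vertices cover all light edges, which therefore have at most $\big(\sum_{i\le\gamma n}\binom ni\big)^{2t}\le2^{0.003tn}$ possibilities.

At least $t/2$ matched pairs lie on one side. For a uniformly random $X$, these pairs are light independently, each with probability at most $e^{-n/20}$ by Hoeffding's inequality. So the number of choices for the cut, $X$ and the light edges is at most

$$2^{n+n^2/4}\sum_{t\ge0}\big(n^2\,2^{0.003n}e^{-n/40}\big)^t\le2^{n^2/4+n+1}.$$

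*Step 3: the remaining edges.* Fix the cut and $X$. Each non-light inside pair lies in at least $\gamma n/3$ of the sets $N_X(w)$. The graph $G[N_X(w)]$ is an induced subgraph of the link of $w$, so it has at most $n\cdot n^n$ possibilities. By (F4), the non-light inside edges have at most $(n^{n+1})^{3/\gamma}$ possibilities.

Thus $|\mathcal F|\le2^{n^2/4+O(n\log n)}$. □

### Proof for Theorem 2

Lemma 4(a,b) and (F1) give the upper bound. For the lower bound, take all spanning subgraphs of a complete $(k+1)$-partite graph with nearly equal parts. Their $k$-cliques have edgeless links, so they have at most $(n^k+1)^{n+1}$ profiles. Take the most frequent profile and divide by $n!$. □

### Proof for Theorem 3

An injective coefficient, one injective layer and an injective readout determine the 2-profile at the overlap level and the 1-profile at the subgraph level. Theorem 2 gives both upper bounds. The subtree upper bound is trivial.

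For the subtree lower bound, divide all but $O(\sqrt n)$ vertices into cells of a common even size $s\sim\sqrt n$. Join every two cells by an arbitrary $(s/2)$-regular bipartite graph. For the subgraph lower bound, do the same with just two cells, of size $s=2\lfloor n/4\rfloor$. Leave the other vertices isolated.

In each family, all non-isolated vertices have the same degree. In the second family, their neighborhood subgraphs are also identical stars. So networks of the respective levels are constant on these families. By (E4), they contain $2^{n^2/2-o(n^2)}$ and $2^{n^2/4-o(n^2)}$ non-isomorphic graphs.

The overlap lower bound is Theorem 4, proved below. □

### Proof for Lemma 1

The variable $\bar c(u,v)$ is the sum of $|N(u)\cap N(v)\cap K|-s/4$ over the $\Theta(n/s)$ cells $K$ joined randomly to both vertices. The summands are independent, symmetric, centered hypergeometric variables, with largest atom bounded away from 1. So $\eta$ is symmetric, and (F5) gives $\eta(j)=\tilde O(\sqrt n)$. Hoeffding's inequality gives $\Pr(|\bar c|>R)=n^{-\omega(1)}$.

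For $v\in V_i$, condition on the edges between $V_i$ and $V_{i+2}$. The cells of $V_{i+1}$ now make independent contributions in $[0,s]$ to $H_v^+(j)$. The conditional mean is still $\eta(j)$, because a vertex's neighborhood in a randomly joined cell is a uniform half of that cell. Bernstein's inequality bounds the deviation by $\tilde O(n^{1/4})$, with failure probability $n^{-\omega(1)}$. The argument for $H_v^-$ is symmetric. So the first two properties hold with probability $1-n^{-\omega(1)}$.

For the third, condition on the edges between $V_1$ and $V_2$. Consider the triangles on cells $K_0,K_1,K_2$ with $K_i\subseteq V_i$. If the pair $K_0K_1$ is complete or empty, regularity of the other two pairs makes their number deterministic. If the pair is random, the numbers before and after complementing it have a deterministic sum. Hence the number of triangles meeting $K_0$ is symmetric about a deterministic center.

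These numbers are independent for different $K_0$, and identically distributed within a box. Divide the cells of every box of $V_0$ into two equal sets. Then $T=T'+T''$, where $T'$ and $T''$ are conditionally independent, identically distributed and symmetric about $\mathbb ET/2$. They take at most $n^3$ values. By Cauchy–Schwarz,

$$\Pr(T=\mathbb ET)=\Pr(T'=T'')\ge n^{-3}.$$

Subtracting $n^{-\omega(1)}$ finishes the proof. □

### Proof for Lemma 2

For a biclique $(P,Q)$ and $a\in P$, the sum $\sum_{b\in Q}c(a,b)$ is deterministic, by regularity between cells. It therefore equals its mean $D\mu$. The same holds for columns, so

$$\bar c\text{ has zero margins on every biclique.}\tag{1}$$

Let $t(v)$ count the triangles at $v$, and let $d_0$ be the common degree of a vertex into either other part. By (1),

$$\sum_jjH_v^+(j)=\sum_jjH_v^-(j)=t(v)-\mu d_0.\tag{2}$$

The sum of (2) over any $V_i$ is $T-\mathbb ET=0$.

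Below, $j$ ranges over $0<|j|\le R$, and a function applied to a set denotes its sum over that set. Put $r=\lceil n^{0.3}\rceil$ and $\tau(j)=\lfloor\eta(j)\rfloor+r$. Define the deficits

$$g_j^\pm(v)=\tau(j)-H_v^\pm(j)=r+\tilde O(n^{1/4}).$$

We will give $v$ exactly $f_j^\pm(v)=g_j^\pm(v)\pm u_j(v)$ reservoir edges of label $j$ in each direction, for suitable integers $u_j(v)$. Then every vertex sees $2\tau(j)$ edges of label $j$. The remaining reservoir edges get label 0. As the base graph is regular, this gives (a).

*Step 1: packet totals.* Counting edges from both ends gives $g_j^+(V_i)=g_j^-(V_{i+1})$. Call this number $W_i(j)$. By (2) and the symmetry of $\tau$, we have $\sum_jjW_i(j)=0$.

For $j\ne1$, choose integers $w_{i,y}(j)$, $y\in[p]$, that lie within 1 of $W_i(j)/p$ and sum to $W_i(j)$. Set $w_{i,y}(1)=-\sum_{j\ne1}jw_{i,y}(j)$. These last numbers sum to $W_i(1)$ and lie within $O(R^2)$ of $W_i(1)/p$. We require

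$$u_j(P_i^y)=w_{i,y}(j)-g_j^+(P_i^y),\qquad u_j(Q_i^x)=g_j^-(Q_i^x)-w_{i-1,x}(j).$$

For fixed $i$ and $j$, each of these two lists sums to zero and has entries $\tilde O(Dn^{1/4})$. Assign the $y$th entry of the first list to the box $V_i^{1,y}$ and the $x$th entry of the second to $V_i^{x,1}$, adding the two assignments in $V_i^{1,1}$. Spread each box's total over its vertices as evenly as possible.

This meets the requirements with $|u_j|=\tilde O(pn^{1/4})=o(r)$. Now $f_j^+(P_i^y)=f_j^-(Q_{i+1}^y)=w_{i,y}(j)$.

*Step 2: parity.* The margins of $\lambda$ will be $\xi^\pm(v)=\sum_jjf_j^\pm(v)=O(R^2r)=\tilde O(n^{1.3})$. By Step 1, $\xi^+$ sums to zero on each forward packet and $\xi^-$ on each backward packet. By (2), $\xi^+(v)+\xi^-(v)$ is even.

View each $v\in V_i$ with odd $\xi^+(v)$ as an edge joining its two packets. The resulting bipartite multigraph has even degrees, so it decomposes into even cycles. Along each cycle, add $+1$ and $-1$ alternately to $u_1$. All packet totals are preserved, and all margins become even. This gives (b).

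*Step 3: choosing the edges.* We have $f_j^\pm\in[r/2,2r]$. In each biclique, process the labels $j$ in turn, never exceeding a prescribed degree. A vertex always has at most $4Rr\le D/10$ labeled edges.

If label $j$ is unfinished, equality of the packet totals gives deficient vertices $a,b$ on opposite sides. If $a$ has an unlabeled edge to a deficient vertex, give that edge label $j$.

Otherwise, at least $0.9D$ vertices $b'$ have $ab'$ unlabeled, and all of them are saturated. They meet at least $0.45Dr$ edges $a'b'$ of label $j$. At most $(D/10)\cdot2r$ of these edges have $a'b$ labeled. Choose one with $a'b$ unlabeled, erase its label, and give label $j$ to $ab'$ and $a'b$.

In both cases the total deficiency falls, so the process completes the labeling. □

### Proof for Lemma 3

We first need an economical decomposition of integer matrices.

**Lemma 5.** *An integer $D\times D$ matrix $M$ with zero margins, whose rows have Euclidean norm at most $\rho$, is a sum of $\tilde O(\rho+D)$ matrices $uv^\top$ with $u,v$ balanced and ternary.*

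*Proof.* We first allow $v$ to be unbalanced, and treat each of the at most $\log n$ blocks of $D_0$ columns separately. Flip the signs of the columns at random, to be undone afterwards. Expand the block as $\sum_kw_kh_k^\top$, where the $h_k$ are the rows of the Sylvester–Hadamard matrix of order $D_0$. Each $w_k$ is a linear combination of columns, and so is balanced. By Hoeffding's inequality, some choice of signs gives $\|w_k\|_\infty=O(\rho\sqrt{\log n}/D_0)$ for all $k$.

Round the $w_k$ by (E1). By (E2), the rounded part is a sum of $\tilde O(\rho+D_0)$ terms. The remainder has balanced coefficient vectors with entries less than 1 in absolute value.

The Hadamard rows come in pairs $(h,h),(h,-h)$, where $h$ is a Hadamard row of half the order. Re-expanding the remainder in the vectors $(h,0),(0,h)$ gives balanced coefficient vectors with entries less than 2 in absolute value. Round these, using at most $2D_0$ terms, and repeat within each half. At order one, the coefficient vectors are the columns of an integer matrix, so rounding leaves no remainder.

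We obtain $M=\sum_{k=1}^Ku_kv_k^\top$ with $K=\tilde O(\rho+D)$, all vectors ternary, and all $u_k$ balanced. It remains to balance the $v_k$.

Let $L=\lfloor\log D\rfloor$, and let $\phi_i$ be the indicator of the first $2^i$ coordinates, for $0\le i\le L$. Write the coordinate sum of $v_k$ as $\sum_ib_{ki}2^i$ with $b_{ki}\in\{0,\pm1\}$. Then $v_k'=v_k-\sum_ib_{ki}\phi_i$ is balanced and has entries $O(L)$. Moreover,

$$M=\sum_ku_kv_k'^\top+\sum_iz_i\phi_i^\top,\qquad z_i=\sum_kb_{ki}u_k.$$

The row sums of $M$ vanish, so $\sum_i2^iz_i=0$. Therefore

$$y_i:=\sum_{l\le i}2^{l-i-1}z_l=-\sum_{l>i}2^{l-i-1}z_l.$$

The first expression shows that $y_i$ is balanced and $\|y_i\|_\infty\le K$. The second shows that it is integral. Since $z_i=2y_i-y_{i-1}$ and $y_{-1}=y_L=0$,

$$\sum_iz_i\phi_i^\top=\sum_{i<L}y_i(2\phi_i-\phi_{i+1})^\top.$$

Each $2\phi_i-\phi_{i+1}$ is balanced and ternary. Applying (E2) to the $v_k'$ and $y_i$ gives $O(KL)$ terms. □

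A *zone* is the union of the $q$ bicliques $(P_i^y,Q_{i+1}^y)$ with $i$ fixed and $y$ in one group. There are $3m$ zones, and each vertex of $V$ lies in two. By rule 2, a zone induces exactly $q$ disjoint copies of $K_{D,D}$.

We use three gadgets. Each application adds one uniform set in which every vertex has a triangle-free link. Different applications are non-adjacent. So their effects on base edges add, they preserve each other's uniformity, and they create no $K_4$.

**Rank-one gadget.** Suppose each biclique is given balanced ternary vectors $u,v$. By (E3), write $u=x-x'$ and $v=y-y'$ with half vectors. With bars denoting complements, half vectors $a,b$ satisfy

$$J-ab^\top=\bar ab^\top+a\bar b^\top+\bar a\bar b^\top.$$

Apply this to the two negative terms of $uv^\top$. Then $uv^\top+2J$ is a sum of eight products of half vectors, and every row and column index is used by exactly four of them.

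Add eight independent vertices for each zone. In each biclique of the zone, join the $k$th new vertex to the two supports of the $k$th product. Every new edge has codegree $D/2$, every new vertex has degree $qD$, and every old vertex gains eight neighbors. The new links are bipartite.

This gadget uses $24m$ vertices. It adds $uv^\top+2J$ to the codegrees on each biclique and does not affect random edges.

**Margin gadget.** Let $\beta$ be a power of two with $4\beta\mid D$. Suppose that in each biclique $(P,Q)$, half of $P$ and half of $Q$ are selected.

For each zone, add $D/(2\beta)$ *units*. A unit consists of independent sets $Z_1,\dots,Z_4$ of size $\beta$, with $Z_1$ completely joined to $Z_2$ and $Z_3$ to $Z_4$. In half of the zone's bicliques, declare the first half of the units *on* and the others *off*. In the remaining bicliques, do the reverse.

In each biclique, distribute the vertices among the units, giving each unit $2\beta$ vertices of $P$ and $2\beta$ of $Q$. The selected vertices go to the units that are on. Join each unit to these vertices as follows.

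- *Off:* join its $P$-vertices to $Z_1\cup Z_2$ and its $Q$-vertices to $Z_3\cup Z_4$.
- *On:* split its vertices into sets $P_1,P_2\subseteq P$ and $Q_1,Q_2\subseteq Q$ of size $\beta$. Join $P_1\cup Q_1$ to $Z_1\cup Z_3$, and $P_2\cup Q_2$ to $Z_2\cup Z_4$.

Every old–new edge has codegree $\beta$. Its common neighbors lie in the unit when the unit is off, and in the biclique when it is on. Every new–new edge has codegree $2\beta\cdot q/2$. Each old vertex gains $4\beta$ neighbors, and each new vertex has $2\beta q$ old and $\beta$ new neighbors. So the new set is uniform.

The link of a vertex of $Z_1$ is a disjoint union of complete bipartite graphs. One joins $Z_2$ to the vertices attached in the off state, and the others are the pairs $(P_1,Q_1)$. The cases of $Z_2,Z_3,Z_4$ are analogous.

This gadget uses $6mD$ vertices and does not affect random edges. On a biclique it adds $2\beta$ to the rectangles $P_1\times Q_1$ and $P_2\times Q_2$ of each unit that is on. The added matrix has margins $2\beta^2$ at selected vertices and 0 elsewhere, and its row norms are at most $2\beta^{3/2}$.

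By (E3), a *pair* of applications can add row sums $2\beta^2(u+\mathbf 1)$ and column sums $2\beta^2(v+\mathbf 1)$, for any balanced ternary $u,v$ on each biclique. For $u=x-x'$, select the rows $x$ in one application and $\bar x'$ in the other, and treat the columns likewise.

**Shift gadget.** Identify the groups with $\mathbb F_2^{\log m}$. For each $i$ and each of the $2(m-1)$ affine hyperplanes $I$, add one vertex. Join it to every $P_i^y$ whose group lies in $I$, and to every $Q_{i+1}^x$ whose group does not.

Every new edge has codegree $pD/4$, every new vertex has degree $pD$, and every old vertex gains $2(m-1)$ neighbors. The new links are bipartite. Exactly $m/2$ hyperplanes contain one given point and avoid another. So this gadget uses $6(m-1)$ vertices, adds $m/2$ on every random edge, and does not affect reservoir edges.

**Assembly.** On a biclique, let $2y_0$ be the vector of row sums of $M$. Then $y_0$ is balanced and integral. Obtain $y_{k+1}$ by rounding $y_k/4$ as in (E1). Taking $w_k=y_k-4y_{k+1}$ for $k<k_0$ and $w_{k_0}=y_{k_0}$ gives

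$$y_0=\sum_{k\le k_0}4^kw_k.$$

We can choose one $k_0$ for all bicliques, with $4^{k_0}=\tilde O(n^{1.3})$, so that all $w_k$ are balanced integer vectors with entries in $[-3,3]$. Do the same for the column sums.

Split each $w_k$ by (E2), and apply three pairs of margin gadgets with $\beta=2^k$. Here $\beta=\tilde O(n^{0.65})$, so $4\beta\mid D_0$. The total added matrix $B$ has the margins of $M$ plus a constant $C$, which is the sum of $2\beta^2$ over the pairs used.

We can arrange that $2D\mid C$. Expand the missing residue of $C/2$ modulo $D$ in base four, and add at most three pairs with $u=v=0$ for each power of two $\beta\le\sqrt D$. Altogether we have used $O(\log n)$ margin gadgets, and $C=\tilde O(n^{1.3})$.

The integer matrix $M'=M-B+(C/D)J$ has zero margins. Its row norms are at most

$$O(R\sqrt D)+\tilde O(n^{0.975})+C/\sqrt D=\tilde O(n^{0.995}).$$

By Lemma 5, it is a sum of $K=\tilde O(n^{0.995})$ products of balanced ternary vectors. Pad with zero products so that $K$ is the same on all bicliques and $m$ divides $\kappa:=C/D+2K$. This is possible because $C/D$ is even.

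After $K$ rank-one gadgets, the total increase on each biclique is $B+M'+2KJ=M+\kappa J$. Finally, $2\kappa/m$ shift gadgets add $\kappa$ on every random edge. In all, $\tilde O(n^{0.995})$ vertices have been added. □

### Proof for Theorem 4

The base graph is uniformly distributed over its possible values and has $3(pD/s)^2(1-1/m)$ random cell pairs. By (E4) and Lemma 1, the number of admissible base graphs is at least

$$n^{-4}\,2^{3(pD)^2(1-1/m)(1-4(\log s)/s)}=2^{n^2/3-o(n^2)}.$$

For each of them, take $\lambda$ from Lemma 2. By (1), the matrices $M=\lambda-\bar c$ satisfy the hypotheses of Lemma 3. That lemma adds fewer than $n/\log n$ vertices. Add isolated vertices to reach the vertex set $[n]$.

Every edge within $V$ now has codegree $\mu+\kappa$ plus its label. By Lemma 2(a), the set $V$, the uniform sets and the set of isolated vertices form an equitable partition. Distinct base graphs give distinct labeled graphs, because the graph induced on $V$ is unchanged.

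The parameters are specified by one codegree histogram for $V$ and $O(1)$ integers for each other class. So there are only $2^{O(n\log n)}$ possibilities for them. Taking the most frequent parameters and dividing by $n!$ leaves $2^{n^2/3-o(n^2)}$ non-isomorphic graphs.

In a $K_4$-free graph the link of an edge is edgeless, so $c(v,u)$ determines the type of $S_{vu}$, and hence any overlap-level coefficient. By induction on $t$, the state $h_v^{(t)}$ depends only on the class of $v$ and on the parameters. The class sizes also agree throughout the family. Hence every overlap-level network gives the same output on all these graphs. □
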